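# Deterministic linear programming on a real-arithmetic CRCW PRAM in $d^{O(1)}(\log\log n)^2$ time and $d^{O(1)}n$ work

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for linear programs with $n$ constraints and $d$ variables. On a common CRCW PRAM with unit-cost real arithmetic, it takes $d^{O(1)}(\log\log n)^2$ time and does $d^{O(1)}n$ work. On an EREW PRAM it takes $d^{O(1)}\log n\log\log n$ time for the same work. The best published deterministic CRCW bound with linear work is $O((\log\log n)^d)$ for fixed $d$. Dyer and Sen, whose time bound is $2^{O(d^2)}(\log\log n)^{d+1}$, asked for a better dependence on the dimension. For $n\ge 2^{d^c}$, where $c$ is an absolute constant, we solve all subproblems by enumeration. For smaller $n$ we rely on the sequential strongly polynomial algorithm from recent preprints, used as a black box on programs with $d^{O(1)}$ constraints. The method also finds the smallest enclosing sphere in the same CRCW time, with $d^{O(1)}n+2^{d^{O(1)}}$ work.

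## 1 Introduction

The problem we study is to minimize a linear function of $d$ real variables subject to $n$ linear inequalities, or to report that the program is infeasible or unbounded. It is P-complete when $d$ is unrestricted [10], so a parallel algorithm should be expected to spend time at least polynomial in $d$. We show that polynomial factors in $d$ suffice, even for a deterministic algorithm whose time is poly$(\log\log n)$ and whose work is linear in $n$.

Sequentially, Megiddo [22] solved the problem in $O(n)$ time for fixed $d$. Clarkson [7] reduced the constant by random sampling, and his approach was derandomized by Chazelle and Matoušek [6]. The best published deterministic bound linear in $n$ that we know is Chan's $d^{(1/2+o(1))d}n$ [5]. In 2026 OpenAI [23] announced a strongly polynomial algorithm for general linear programming, and Li, Tang and Fang [21] reduced its cost to $O(dn^2+n^{50})$ in our notation. These last two algorithms are sequential, and their bounds are far from linear in the number of constraints.

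In parallel, Alon and Megiddo [2] obtained constant time for fixed $d$ using randomization. Ajtai and Megiddo [1] achieved $O((\log\log n)^d)$ deterministic time with $n$ processors, in a model stronger than the PRAM. Goodrich [15] (see also Goodrich and Ramos [16]) obtained this time on a CRCW PRAM with linear work, and $O(\log n(\log\log n)^{d-1})$ on an EREW PRAM. Dyer and Sen [12] parallelized Megiddo's search and made the dependence on $d$ explicit. Their main theorem gives $2^{O(d^2)}(\log\log n)^{d+1}$ CRCW steps on $n/(\log\log n)^{d+1}$ processors, and they left the reduction of this dependence as an open problem.

We obtain $d^{O(1)}(\log\log n)^2$ steps on $n/(\log\log n)^2$ processors. Thus the factor $2^{O(d^2)}$ becomes polynomial, in both time and work, and $d$ disappears from the exponent of $\log\log n$. For fixed $d\ge3$ this is faster than Goodrich's bound, and for $d=2$ it is the same. As in the earlier work, we count arithmetic operations on reals. The strongly polynomial algorithm is needed only when $n<2^{d^c}$, and we state the result for larger $n$ separately so that it does not depend on [21, 23].

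We avoid recursion on the dimension. The constraints are kept in levels whose sizes fall doubly exponentially, and a constraint that is violated often is promoted to the next level. Since $d$ constraints determine the optimum, few rounds are needed. This is a form of Clarkson's reweighting argument [7], which has been accelerated by larger weight factors before [3]. As in [12], the rate of progress grows with the *processor advantage*, the number of processors available per constraint. To keep the work linear, we examine the large levels only rarely.

Each level is represented by small $\varepsilon$-nets. Given an advantage exponential in $d$, we build these by the methods of [6, 15, 16]. The main difficulty is that there is no such advantage at the start. We overcome it using Forster's rescaling [13], after which every hyperplane is far from a noticeable fraction of a set of vectors. That property has been used for point location [19] and learning [9], and Dutta [11] has used the rescaling to compute centerpoints. The strongly polynomial rescaling algorithms of [8, 9] have iteration bounds polynomial in the number of vectors. We modify the algorithm of Diakonikolas, Tzamos and Kane [9] so that $d^{O(1)}$ iterations give the weak form of rescaling that we need.

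Section 2 describes the promotion method, and section 3 supplies its subroutines. Section 4 contains the analysis, the treatment of small $n$, and the main theorems. Section 5 deals with the smallest enclosing sphere. The rescaling lemma is proved in the appendix.

## 2 A parallel promotion method

Throughout, $d\ge2$, $n\ge4$, $D=d+1$ and $L=\log\log n$, with logarithms to base 2. We write $\mathrm{poly}$ for a quantity bounded by an absolute constant power of $d$. A memory cell holds a real number or an integer of $O(\log nd)$ bits. Comparisons, the four arithmetic operations, and division of integers with remainder cost one step. We take no square roots or floors of input-dependent reals. On a common CRCW PRAM, the AND of $m$ bits takes constant time and $O(m)$ work. The least of $m$ items can therefore be found by comparing all pairs at once.

It is enough to solve the following problem.

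*Given a system $H$ of $n$ linear inequalities in $\mathbb R^d$ that has a nonnegative solution, find its lexicographically least nonnegative solution $\operatorname{lex}(H)$.*

Indeed, suppose we wish to minimize $c\cdot x$ subject to $Ax\ge b$. Write each free variable as a difference of two nonnegative variables, and put a new variable $\tau\ge0$ first in the order. Solving $Ax+\tau\mathbf 1\ge b$ either shows that the program is infeasible or gives a feasible point $x_0$. Next solve
$$Ay\ge\tau b,\qquad \tau(1+c\cdot x_0)-c\cdot y=1,$$
which is satisfied by $(\tau,y)=(1,x_0)$. If the least $\tau$ is zero, then $y$ is a direction along which the objective is unbounded. Otherwise $x=y/\tau$ is optimal, since a better feasible point $x'$ would give the smaller value $1/(1+c\cdot x_0-c\cdot x')$ of $\tau$. Both systems have $2d+1$ variables and at most $n+2$ inequalities.

Let $x^*=\operatorname{lex}(H)$, and let $\prec$ denote lexicographic order. If $G\subseteq G'\subseteq H$, then $\operatorname{lex}(G)\preceq\operatorname{lex}(G')\preceq x^*$. Since $\operatorname{lex}(G)$ is a vertex, it can be found by *enumeration*: compute all candidate vertices, test their feasibility, and compare all pairs. This takes $\mathrm{poly}$ time and $\mathrm{poly}\cdot(|G|+d)^{2d}$ work.

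**Lemma 1** *There is a set $B\subseteq H$ with $|B|\le d$ such that every $x\ge0$ with $x\prec x^*$ violates a member of $B$.*

**Proof:** The convex set $\{x\ge0:x\prec x^*\}$ and the half-spaces of $H$ have no common point. By Helly's theorem, some $d+1$ or fewer of these sets have none. The first set is among them, because all the others contain $x^*$. $\square$

We store a constraint as a vector $a\in\mathbb R^D$ and identify a point $x$ with $(x,1)$. A vector $y\in\mathbb R^D$ *violates* $a$ if $a\cdot y<0$. The zero vector is never violated and serves as a *blank*. For an array $P$, let $V(P,y)$ be the number of entries that $y$ violates. We use two kinds of sample.

*An $\varepsilon$-net of an array $P$ of length $m$ is a set of entries such that every $y$ violating none of them has $V(P,y)\le\varepsilon m$.*

*A set of witnesses for a sequence of $p$ points is a subset of the points such that every constraint violated by at least $p/(2d)$ of the points is violated by a witness.*

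The algorithm keeps levels $0,1,\dots,R-1$, where $R$ is a power of two, and runs for $T=8dR$ rounds. Level $\ell$ has an accuracy $2^{-h_\ell}$ and a *period* $p_\ell=\max\{1,R/2^\ell\}$. Constraints leave level $\ell$ in *batches*, which are arrays of a fixed length $\beta_\ell$ padded with blanks. We choose $R$, $h_\ell$ and $\beta_\ell$ in section 4.

### Par_Promote($H$)

1. Put $H$ in level 0 as a single batch. Let $G$ be a $2^{-h_0}$-net of $H$. Perform steps 2–4 for $t=1,\dots,T$, and return $x_T$.

2. Compute $x_t=\operatorname{lex}(G)$ by enumeration.

3. Test, in parallel, every level $\ell$ for which $p_\ell$ divides $t$. To do so, choose witnesses for $x_{t-p_\ell+1},\dots,x_t$, and mark the constraints of the level that some witness violates. Move the marked constraints into a new batch of length $\beta_\ell$, leaving blanks behind.

4. Append each new batch from level $\ell$ to level $\ell+1$, and add a $2^{-h_{\ell+1}}$-net of it to $G$. Batches of length zero are ignored.

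The set $G$ holds copies of constraints, and nothing is removed from it.

## 3 Nets from approximate counting and rescaling

We use the same results of Goldberg and Zwick as Dyer and Sen do.

**Lemma 2 ([14])** *Suppose $a$ entries of an array of length $m$ are marked. On a common CRCW PRAM:*

*(i) a number in $[a,2a]$ can be computed in $O(1)$ time with $m^2$ processors;*

*(ii) for any $t\ge\log\log m$, the marked entries can be moved into an array of length at most $2a$ in $O(t)$ time with $\lceil m/t\rceil$ processors.*

To check a sample, we need only finitely many vectors $y$. Let $P$ be an array of $m$ vectors in $\mathbb R^D$. For each set of at most $d$ entries, compute a basis of its orthogonal complement. Call these basis vectors and their negatives the *test vectors* of $P$. There are at most $2D(m+1)^d$ of them.

**Lemma 3** *For every $y\in\mathbb R^D$, the set of entries of $P$ violated by $y$ is the union of the sets violated by at most $D$ test vectors.*

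**Proof:** By projecting, we may assume that $y$ lies in $U=\operatorname{span}P$. Consider the cone of those $z\in U$ for which, for every entry $a$, the product $a\cdot z$ is zero or has the sign of $a\cdot y$. This cone is polyhedral and pointed. So $y$ is a sum of at most $D$ vectors on its extreme rays, and these together violate exactly the entries that $y$ violates.

Each extreme ray spans a line $U\cap Q^\perp$, where $Q$ is a set of $\dim U-1$ entries. Since $Q^\perp$ is the direct sum of that line and $U^\perp$, some basis vector of $Q^\perp$ has a nonzero component on the line. This vector or its negative has the same signs on $P$ as the ray. $\square$

**Lemma 4** *There is an integer $s=O(D^3\log D)$ such that, for any $p$ points, a set of at most $s$ witnesses can be found in $\mathrm{poly}+O(\log p)$ time and $(2p)^{\mathrm{poly}}$ work.*

**Proof:** Apply Lemma 3 to the array $P$ of points, with a constraint in the role of $y$. It then suffices to hit every set $\{v\in P:v\cdot y<0\}$ that has at least $p/(2dD)$ members and is defined by a test vector $y$. These sets form a system of VC-dimension at most $D$. The $\varepsilon$-net theorem [17], with $\varepsilon=1/(2dD)$, gives a hitting set of size $O((D/\varepsilon)\log(D/\varepsilon))$. Count the sets exactly, try all $p^s$ tuples, and take the first that succeeds. $\square$

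The next lemma computes nets when the advantage is large. It follows the scheme of Goodrich and Ramos [15, 16]. We give a proof because we need the dependence on $d$.

**Lemma 5** *There is an integer $\gamma=O(D)$, $\gamma\ge2$, with the following property. Let $h\ge\gamma\lceil\log32D\rceil$ be an integer, and let $P$ be an array of length $m$ with $m2^{\gamma h}\le n$. Then a $2^{-h}$-net of $P$ of size at most $n^{1/(8D)}$ can be found in $\mathrm{poly}\cdot L$ time and $O(m2^{\gamma h})$ work.*

**Proof:** We first describe a *reduction* by a factor $K$, where $K\ge128D$ is a power of two. Cut the array into groups of length $K^4$, and each group $C$ into $K^3$ runs of length $K$. Find a prime $q\in(K^3,2K^3]$ by parallel trial division. A polynomial $f$ over $\mathbb Z_q$ of degree less than $8D$ defines a sample $C_f$, which takes entry number $f(i)\bmod K$ from run $i$. For random $f$ the choices are $8D$-wise independent, and each entry is chosen with probability at least $1/(2K)$.

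The inequality of Bellare and Rompel [4] says that a sum $X$ of $r$-wise independent variables in $[0,1]$, with mean $\mu$ and $r\ge4$ even, satisfies
$$\Pr[|X-\mu|\ge u]\le8\left(\frac{r\mu+r^2}{u^2}\right)^{r/2}.$$
If $V(C,y)\ge K^3$, then $X=V(C_f,y)$ has mean $\mu\ge V(C,y)/(2K)\ge K^2/2$. Taking $r=8D$ and $u=\mu/2$, we get
$$\Pr\left[V(C_f,y)<\frac{V(C,y)}{4K}\right]\le8\left(\frac{128D}{K^2}\right)^{4D}\le8K^{-4D}.$$
The group has at most $4DK^{4d}$ test vectors, and $32DK^{-4}<1$. So some $f$ avoids this event for all test vectors with $V(C,y)\ge K^3$.

Let $\tilde V$ denote the estimates of Lemma 2(i). By the preceding paragraph, some $f$ satisfies
$$\tilde V(C,y)\le8K\tilde V(C_f,y)+2K^3\quad\text{for every test vector }y.$$
Try all $f$, and replace $C$ by $C_f$ for the first one that passes. Then $V(C,y)\le16KV(C_f,y)+2K^3$ for the test vectors. By Lemma 3, $V(C,y)\le16DKV(C_f,y)+2DK^3$ for all $y$. Hence the fractions $\varphi$ and $\varphi'$ of the array violated by $y$, before and after the reduction, satisfy
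$$\varphi\le16D\varphi'+2D/K.\tag{1}$$
There are $K^{O(D)}$ polynomials and test vectors. The reduction therefore takes $\mathrm{poly}$ time and at most $K^{c_0D}$ work per group, for an absolute integer constant $c_0\ge32$.

Set $\gamma=3c_0D$. Pad $P$ to a length $m_0<2m$ that is a power of two. Let $K_i=2^{k_i}$, where
$$k_0=2h,\qquad k_{i+1}=k_i+\lfloor k_i/(2c_0D)\rfloor.$$
While the current length $m_i$ is at least $K_i^4$, reduce by the factor $K_i$. The final array is the output.

Reduction $i$ costs at most $W_i=m_iK_i^{c_0D}$. We have $W_{i+1}\le2^{-k_i/2}W_i\le W_i/2$, so the total work is at most $2W_0\le m2^{\gamma h}\le n$. In particular $K_i^{c_0D}\le n$ throughout, including at the final index. The output thus has fewer than $K_i^4\le n^{1/(8D)}$ entries. Since $k_{i+1}\ge(1+1/(4c_0D))k_i$, there are $O(DL)$ reductions.

Finally, $K_{i+1}\ge32DK_i$. If $y$ violates nothing in the output, then (1) gives
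$$V(P,y)\le m_0\sum_i(16D)^i\frac{2D}{K_i}\le\frac{8Dm}{K_0}\le2^{-h}m.\qquad\square$$

Lemma 5 does not apply to level 0, where $m=n$. For that level we use the following rescaling lemma, proved in the appendix.

**Lemma 6** *Given $m$ nonzero vectors in $\mathbb R^D$, with repetitions allowed, we can find a subfamily $Q$ with $|Q|\ge m/(2D)$, an integer $1\le k\le D$, and a linear map $\Psi:\mathbb R^D\to\mathbb R^k$ that is injective on $\operatorname{span}Q$, such that the vectors $w_v=\Psi v/\|\Psi v\|_\infty$ satisfy*
$$\frac1{|Q|}\sum_{v\in Q}(u\cdot w_v)^2\ge\frac1{2k}\quad\text{for every unit vector }u\in\mathbb R^k.$$
*This takes $(d\log2m)^{O(1)}$ time with $m$ processors.*

By injectivity, for every $y\in\mathbb R^D$ there is a $u\in\mathbb R^k$ with
$$y\cdot v=u\cdot\Psi v\qquad(v\in Q).\tag{2}$$

**Lemma 7** *Let $h=\mathrm{poly}$ be an integer with $h\ge\gamma\lceil\log32D\rceil$. If $\log n$ exceeds a sufficiently large constant power of $d$, then a $2^{-h}$-net of size at most $n^{1/(8D)}$ for an array $P$ of length $n$ can be found in $\mathrm{poly}\cdot L$ time and $\mathrm{poly}\cdot n$ work.*

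**Proof:** Put
$$h'=h+3,\qquad K=2^{\gamma h'+1},\qquad \Gamma=2(9D)^{8D^4h'},\qquad m=2^{h'}K\Gamma.$$
Then $\log m=\mathrm{poly}$, and we require $n\ge m$. Pad $P$ to length at most $2n$ and cut it into blocks of length $m$. We partition each block into classes, starting with one class of blanks and one class of nonzero vectors. Call a class *mixed* for $y$ if $y$ violates some but not all of its members.

A *pass* refines every class $C$ of nonzero vectors as follows. Apply Lemma 6 to $C$. Divide $[-1,1]^k$ into $(8k)^k$ cubes of side $1/(4k)$, and split $Q$ according to the cube containing $w_v$, breaking ties arbitrarily. The remainder $C\setminus Q$ forms one more class. So $C$ is split into at most $(9D)^D$ classes.

We claim that, for every $y$, at least $|C|/(8D^3)$ members of $C$ end in classes that are not mixed. Take $u$ as in (2). If $u=0$, then $y$ violates nothing in $Q$, and the claim holds. Otherwise scale $y$ so that $|u|=1$. The numbers $(u\cdot w_v)^2$ are at most $k$ and have mean at least $1/(2k)$. So at least a fraction $1/(4k^2)$ of them are at least $1/(4k)$. For those $v$, the value $|u\cdot w_v|\ge1/(2\sqrt k)$ exceeds the diameter $1/(4\sqrt k)$ of a cube, and $u\cdot w$ has constant sign on the cube of $w_v$. This proves the claim.

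Make $8D^3h'$ passes. A class that is not mixed has no mixed subclass. Hence, for every $y$, at most $2^{-h'}m$ entries of the block now lie in mixed classes. There are at most $\Gamma$ classes. Sort the block by class and keep every $K$th entry. A class from which $j$ entries are kept has at most $Kj+K$ members. So the number of entries violated by $y$ is at most $K$ times the number of kept entries that it violates, plus $K\Gamma+2^{-h'}m=2^{1-h'}m$. Summing over the blocks, the array $P'$ of kept entries satisfies
$$V(P,y)\le K\,V(P',y)+4\cdot2^{-h'}n.$$

The length of $P'$ is at most $2n/K=n2^{-\gamma h'}$, so Lemma 5 gives a $2^{-h'}$-net of $P'$. A vector that violates nothing in this net has $V(P,y)\le6\cdot2^{-h'}n\le2^{-h}n$.

Within a block, we keep the classes contiguous and allocate processors to them by sorting and exact prefix sums. Since $\log m=\mathrm{poly}$, all the passes together take $\mathrm{poly}$ time and $\mathrm{poly}\cdot m$ work per block. $\square$

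## 4 Analysis

We first analyze Par_Promote for $n\ge2^{d^c}$, where $c$ is a sufficiently large absolute constant, and then remove this restriction. With $s$ and $\gamma$ from Lemmas 4 and 5, let
$$h_1=\gamma\,(8+\lceil\log32Ds\rceil),\qquad h_0=(2\gamma+1)h_1,\qquad h_{\ell+1}=h_\ell+\lfloor h_\ell/(4\gamma)\rfloor\quad(\ell\ge1).$$
For $\ell\ge1$ we have $h_{\ell+1}\ge h_\ell+2$ and $h_{\ell+1}\ge(1+1/(8\gamma))h_\ell$. Let $R$ be the least power of two with $2\gamma h_R>\log n$. Then $R=O(DL)$. The batch lengths $\beta_\ell$, and the total length $n_\ell$ of all batches that ever enter level $\ell$, are given by
$$n_0=n,\qquad\beta_\ell=\lfloor2s\,2^{-h_\ell}n_\ell\rfloor,\qquad n_{\ell+1}=(T/p_\ell)\beta_\ell.$$

**Lemma 8** *We have $n_\ell\le n2^{-2\gamma h_\ell}$ for $\ell\ge1$. A test of level $\ell$ marks at most $\beta_\ell/2$ constraints. In particular, no constraint leaves level $R-1$.*

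**Proof:** Since $T/p_\ell\le8d\,2^\ell$, we have $n_{\ell+1}\le16ds\,2^{\ell-h_\ell}n_\ell$. For $\ell=0$ this gives the bound on $n_1$. For $\ell\ge1$ we have $h_\ell/2\ge h_1/2+\ell-1\ge\ell+\log16ds$. By induction,
$$n_{\ell+1}\le2^{-h_\ell/2}n_\ell\le n2^{-2\gamma(h_\ell+h_\ell/(4\gamma))}\le n2^{-2\gamma h_{\ell+1}}.$$
Thus $n_R<1$, and so $\beta_{R-1}=0$.

Batches enter level $\ell\ge1$ at the ends of rounds divisible by $p_{\ell-1}$, and hence by $p_\ell$. When level $\ell$ is tested in round $t$, the net of each of its batches was therefore in $G$ before round $t-p_\ell+1$. The same is true of level 0. So each witness satisfies all these nets and violates at most $2^{-h_\ell}n_\ell$ constraints of the level. Twice the number of marked constraints is thus an integer not exceeding $2s\,2^{-h_\ell}n_\ell$. $\square$

It follows that Lemma 2(ii) can form the batches in step 3.

**Lemma 9** *Par_Promote returns $x^*$.*

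**Proof:** Fix a member $a$ of the set $B$ of Lemma 1. Its stay in level $\ell$ consists of whole periods of that level. In each of these periods except possibly the last, $a$ is not marked, so fewer than $p_\ell/(2d)$ points of the period violate it. The number of rounds $t$ in which $x_t$ violates $a$ is therefore at most
$$\frac T{2d}+\sum_{\ell<R}p_\ell\le4R+3R.$$
Since $|B|\le d$ and $7dR<T$, some $x_t$ violates no member of $B$. As $x_t\preceq x^*$, Lemma 1 gives $x_t=x^*$. The set $G$ only grows, so $x_T=x^*$. $\square$

We can now state the part of our result that does not use a strongly polynomial algorithm.

**Theorem 1** *There is an absolute constant $c$ such that, for $n\ge2^{d^c}$, a linear program with $n$ constraints and $d$ variables can be solved deterministically in $d^{O(1)}(\log\log n)^2$ steps using $n/(\log\log n)^2$ processors of a real-arithmetic common CRCW PRAM.*

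**Proof:** We have $\log2R\le\mathrm{poly}\cdot\sqrt{\log n}$. So any given quantity of the form $(2R)^{\mathrm{poly}}$ is at most $n^{1/(8D)}$ once $c$ is large enough. This bounds the work in Lemma 4, and also $1+TR+d$. The set $G$ is a union of at most $1+TR$ nets, so $|G|+d\le n^{1/(4D)}$. Step 2 therefore takes $\mathrm{poly}$ time on $\sqrt n$ processors.

Step 1 uses Lemma 7. Step 4 uses Lemma 5, whose hypothesis holds by Lemma 8. With enough processors, each of the $T=\mathrm{poly}\cdot L$ rounds takes $\mathrm{poly}\cdot L$ time.

Level $\ell$ is tested at most $8d\,2^\ell$ times, so marking and compaction there cost $\mathrm{poly}\cdot2^\ell n_\ell$ work in all. For $\ell\ge1$, the nets of its batches cost $O(n_\ell2^{\gamma h_\ell})$ in all. By Lemma 8 and $h_\ell\ge2\ell$, both quantities are at most $\mathrm{poly}\cdot4^{-\ell}n$.

Give level $\ell$ its own $\lceil\max\{\sqrt n,2^{-\ell}n/L^2\}\rceil$ processors, which makes $O(n/L^2)$ altogether. Those of level 0 also perform steps 1 and 2. The lengths of the levels, batches, groups and blocks depend only on $n$ and $d$, so tasks can be assigned by index arithmetic. By Brent's principle [20], the running time is at most
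$$\mathrm{poly}\cdot L^2+\sum_\ell\frac{\mathrm{poly}\cdot4^{-\ell}n}{2^{-\ell}n/L^2}=\mathrm{poly}\cdot L^2.\qquad\square$$

For $n<2^{d^c}$, enumeration takes $\mathrm{poly}$ time but may need $2^{\mathrm{poly}}$ work. In this range we run Clarkson's reweighting algorithm instead, with a deterministic substitute for its random sample. We solve many small overlapping subproblems and take a suitable average of their solutions. The overlaps are given by an expander.

**Lemma 10** *For $0<\omega\le1/2$ there is an integer $\Delta=(1/\omega)^{O(1)}$ with the following property. For every perfect square $N$ there is an undirected $\Delta$-regular multigraph on $N$ vertices, each of whose neighbour lists is computable in $\Delta^{O(1)}$ steps. If $f$ assigns to each vertex a vector of length at most $\rho$, then the mean of $f$ over the neighbours of a vertex is within distance $\eta$ of its overall mean, except at a fraction at most $(\omega\rho/\eta)^2$ of the vertices.*

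**Proof:** The Margulis–Gabber–Galil graph on $\mathbb Z_{\sqrt N}^2$ is 8-regular and is defined by fixed affine maps. Its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [18, Theorem 8.2]. Take the least power $r$ of this graph with $(5\sqrt2/8)^r\le\omega$. Applying the eigenvalue bound to each coordinate of $f$ shows that the mean squared deviation is at most $\omega^2\rho^2$. Markov's inequality finishes the proof. $\square$

**Lemma 11** *Let $P$ be an array of $N$ constraints of $H$ or blanks, where $N$ is a perfect square. We can find a point $z\ge0$ with $z\preceq x^*$ and $V(P,z)\le N/(24d)$. The cost is $N$ simultaneous computations of $\operatorname{lex}$ on $\mathrm{poly}$ constraints each, plus $(d\log2N)^{O(1)}$ time on $N$ processors.*

**Proof:** Place the entries on the vertices of the graph of Lemma 10 with $\omega=1/(128D^5)$. For each vertex $j$, let $z_j$ be the value of $\operatorname{lex}$ on the constraints at its neighbours, and put $v_j=(z_j,1)$. Apply Lemma 6 to the $v_j$. Write $w_j=w_{v_j}$ for $j\in Q$, and $w_j=0$ otherwise. Define $z$ by scaling
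$$\tilde z=\sum_{j\in Q}\frac{v_j}{\|\Psi v_j\|_\infty}$$
so that its last coordinate is 1. Then $z$ is a convex combination of the $z_j$, so $z\ge0$ and $z\preceq x^*$.

Apply Lemma 10 to $f(j)=(w_j,w_jw_j^{\mathsf T})$, with $\rho=2D$ and $\eta=1/(16D^3)$. The fraction of exceptional vertices is at most $1/(16D^2)\le1/(24d)$. Let $a$ be the constraint at any other vertex $i$. We show that $z$ satisfies $a$.

Choose $u$ as in (2) for $y=a$, so that $a\cdot\tilde z=\sum_ju\cdot w_j$. If $u=0$, we are done. Otherwise scale $a$ so that $|u|=1$. The overall mean of $(u\cdot w_j)^2$ is at least $1/(4D^2)$. Its mean over the neighbours of $i$ is therefore at least $1/(4D^2)-\eta\ge1/(8D^2)$. For each neighbour $j$, the point $z_j$ satisfies $a$, so $0\le u\cdot w_j\le D$. Hence the mean of $u\cdot w_j$ over the neighbours is at least $1/(8D^3)$. Its overall mean is then at least $1/(8D^3)-\eta>0$, and so $a\cdot\tilde z>0$. $\square$

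For the small subproblems we use the following theorem. The existence of a polynomial bound is due to OpenAI [23].

**Lemma 12 ([21, Theorem 1])** *A linear program with $m$ constraints, $k$ variables and arbitrary real coefficients can be solved exactly by a deterministic sequential algorithm using $O(km^2+m^{50})$ arithmetic operations, comparisons and control steps.*

**Theorem 2** *With the algorithm of Lemma 12 as a subroutine, every linear program with $n\ge4$ constraints and $d\ge2$ variables can be solved deterministically in $d^{O(1)}(\log\log n)^2$ steps using $n/(\log\log n)^2$ processors of a real-arithmetic common CRCW PRAM. The work is $d^{O(1)}n$.*

**Proof:** By Theorem 1, we may assume $\log n=\mathrm{poly}$. Give each constraint weight 1, and let $W$ denote the current total weight. In each round, form an array with $\lceil nw/W\rceil$ copies of each constraint of weight $w$. This gives at most $2n$ entries, which we pad to a square length $N\le8n$. The point $z$ of Lemma 11 violates constraints of total weight at most $(W/n)\cdot N/(24d)\le W/(3d)$. If it violates none, then $z=x^*$ and we stop. Otherwise we double the weights of the violated constraints.

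By Lemma 1, each doubling involves a member of $B$. After $t$ doublings we thus have $2^{t/d}\le W\le n\exp(t/(3d))$. Hence $t\le3d\ln n$ and $W\le n^2$.

A small instance of $\operatorname{lex}$ is solved by $d$ successive calls to Lemma 12, in $\mathrm{poly}$ time on one processor. The array is formed by exact prefix sums. So the whole computation takes $\mathrm{poly}$ time on $n$ processors, and $\mathrm{poly}\cdot L^2$ time on $n/L^2$ processors. $\square$

On one processor, Theorem 2 gives a deterministic algorithm that uses $d^{O(1)}n$ operations. The algorithm also adapts to exclusive memory access.

**Theorem 3** *On a real-arithmetic EREW PRAM, a linear program with $n\ge4$ constraints and $d\ge2$ variables can be solved deterministically in $d^{O(1)}\log n\log\log n$ steps using $n/(\log n\log\log n)$ processors. The algorithm of Lemma 12 is needed only when $n<2^{d^c}$, for an absolute constant $c$.*

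**Proof:** A CRCW step on $q$ processors can be simulated by $q$ EREW processors in $O(\log q)$ time [20]. We apply this separately to each independent subcomputation. When $n<2^{d^c}$, and inside the blocks of Lemma 7, the slowdown is $\mathrm{poly}$. It is $O(\log n)$ in step 2 and $\mathrm{poly}\cdot\log2R$ in Lemma 4, so each of these takes $\mathrm{poly}\cdot\log n$ time.

In reduction $i$ of Lemma 5, the slowdown within a group is $O(Dk_i)$. The extra work is absorbed by increasing $c_0$. The $k_i$ grow geometrically and sum to $\mathrm{poly}\cdot\log n$, which bounds the time. Witnesses are distributed along binary trees and batches are formed by exact prefix sums, in $\mathrm{poly}\cdot\log n$ time and $\mathrm{poly}$ work per cell. Each processor computes the parameters for itself.

A round therefore takes $\mathrm{poly}\cdot\log n$ time. We allocate processors as in Theorem 1, with $L\log n$ in place of $L^2$. $\square$

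## 5 Another application: the smallest enclosing sphere

Sections 2 and 3 need the constraints to be linear, but they use little about the objective. The sphere with centre $x$ and squared radius $|x|^2+z$ encloses a point $p$ exactly when $2p\cdot x+z\ge|p|^2$. So $n$ points of $\mathbb R^d$ give $n$ linear constraints on $(x,z)\in\mathbb R^{d+1}$.

Run Par_Promote in dimension $d+1$, putting one input point in $G$ initially and replacing $\operatorname{lex}(G)$ by the smallest sphere enclosing $G$. This sphere is unique. It passes through at most $d+1$ affinely independent points of $G$ whose affine hull contains its centre. So it can be found by enumeration within the same bounds as before.

Some set $B$ of at most $d+1$ input points has the same smallest sphere as the whole input. The sphere of $G$ is no larger than this one, so by uniqueness the two coincide whenever the sphere of $G$ encloses $B$. They then continue to coincide as $G$ grows. These are the only facts about the objective used in Lemma 9 and Theorem 1. Using enumeration when $n<2^{\mathrm{poly}}$, we obtain the following result, which does not depend on Lemma 12.

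**Theorem 4** *The smallest sphere enclosing $n$ points of $\mathbb R^d$ can be found deterministically on a real-arithmetic common CRCW PRAM in $d^{O(1)}(\log\log n)^2$ time and $d^{O(1)}n+2^{d^{O(1)}}$ work.*

## 6 Concluding remarks

Two separate changes give the improved dependence on $d$. Promotion between levels removes $d$ from the exponent of $\log\log n$. Rescaling removes the exponential cost per constraint of deterministic sampling. The resulting polynomials in $d$ have high degree, and we have not tried to reduce it. Our bounds count arithmetic operations, and we make no claim about the lengths of the numbers produced by the rescaling. It would be interesting to bound these lengths, and to find the least power of $d$ that is possible in the work.

## References

[1] M. Ajtai and N. Megiddo. A deterministic poly(log log N)-time N-processor algorithm for linear programming in fixed dimension. *SIAM J. Comput.* 25, 1996, 1171–1195.

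[2] N. Alon and N. Megiddo. Parallel linear programming in fixed dimension almost surely in constant time. *J. ACM* 41, 1994, 422–434.

[3] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *Proc. PODS*, 2019. arXiv:1903.05617.

[4] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *Proc. FOCS*, 1994, 276–287.

[5] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Trans. Algorithms* 14, 2018.

[6] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996, 579–597.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995, 488–499.

[8] D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. *Proc. SODA*, 2024.

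[9] I. Diakonikolas, C. Tzamos and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Proc. STOC*, 2023. arXiv:2212.03008.

[10] D. Dobkin, R. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979, 96–97.

[11] K. Dutta. Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.

[12] M. E. Dyer and S. Sen. Fast and optimal parallel multidimensional search in PRAMs with applications to linear programming and related problems. *SIAM J. Comput.* 30, 2000.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002, 612–625.

[14] T. Goldberg and U. Zwick. Optimal deterministic approximate parallel prefix sums and their applications. *Proc. ISTCS*, 1995, 220–228.

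[15] M. T. Goodrich. Fixed-dimensional parallel linear programming via relative ε-approximations. *Proc. SODA*, 1996.

[16] M. T. Goodrich and E. A. Ramos. Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. *Discrete Comput. Geom.* 18, 1997, 397–420.

[17] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987, 127–151.

[18] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006, 439–561.

[19] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *Proc. FOCS*, 2020.

[20] J. JáJá. *An Introduction to Parallel Algorithms.* Addison-Wesley, 1992.

[21] Y. Li, J. Tang and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

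[22] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984, 114–127.

[23] OpenAI. Manuscript giving a strongly polynomial algorithm for linear programming, 2026. Cited as described in [21].

## 7 Appendix

### Proof of Lemma 6

The potential function, the division into two cases and the use of a least-squares fit follow Diakonikolas, Tzamos and Kane [9]. In their second case, progress may come from a single vector. We first set aside outliers, using the standard device of a median of estimates from small groups. This makes a $1/\mathrm{poly}$ fraction of the vectors contribute.

Notation here is local to the appendix. We write $\|\cdot\|$ for the Frobenius norm, and $\pi(v)=vv^{\mathsf T}/|v|^2$ for $v\ne0$. We use two elementary facts:
$$\|\pi(v)-\pi(v')\|=\sqrt2\,\sin\angle(v,v')\le\sqrt2\,|v-v'|/|v|,\tag{3}$$
$$\|X\|^2\le\|Y\|^2+2\|X-Y\|\quad\text{if }\|X\|\le1.\tag{4}$$
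Let $\Delta$ be the degree in Lemma 10 for $\omega=1/(32D)$, and put
$$g=\frac1{3D^2},\quad\delta=\frac g{16\Delta},\quad\theta=\frac\delta{45D^4},\quad\nu_0=\frac{\delta\theta^2}2,\quad\xi=\frac{g\theta\nu_0}{32},\quad\zeta=\frac{g^2\xi^2}8.$$
All of these are at least $1/\mathrm{poly}$.

Initially $Q$ is the whole family, $k=D$, and $\Psi$ is the identity. We identify the members of $Q$ with their current images in $\mathbb R^k$, and now write $m$ for the current size of $Q$. Let
$$M=\frac1m\sum_{v\in Q}\pi(v),\qquad\Phi=\|M\|^2.$$
The matrix $M$ is positive semidefinite with trace 1, so $0<\Phi\le1$. Each iteration will stop, lower $\Phi$ by $1/\mathrm{poly}$, or lower $k$. Primes denote values after an iteration, and $\succeq$ denotes the semidefinite order.

**Finding a gap.** First rotate and permute the coordinates so that $M=\Lambda+E$, where $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_k)$ is the diagonal of $M$ and $\|E\|\le\zeta$. Jacobi's method does this in $\mathrm{poly}$ arithmetic steps, as follows. While some off-diagonal entry exceeds $\zeta/D$ in absolute value, rotate its coordinate plane to bring it below $\zeta/(2D)$ in absolute value. The entry changes sign between the angles $0$ and $\pi/2$, so a rational rotation that does this is found by bisection on the tangent of the half angle. Each rotation lowers $\|E\|^2$ by at least $(\zeta/D)^2$ and leaves $\Phi$ unchanged.

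If $\lambda_k\ge2/(3k)$, then $M\succeq I/(2k)$. Since $|w_v|\ge1$, the inequality of the lemma holds, and we stop.

Otherwise the $\lambda_i$ fall from at least $1/k$ to below $2/(3k)$. So there is a $j<k$ with $\lambda_j\ge2/(3k)$ and $\lambda_j-\lambda_{j+1}\ge g$. Suppose a matrix $Z$ has its first $j$ diagonal entries nonpositive with sum $-\nu$, and its other diagonal entries nonnegative with sum $\nu$. Then
$$\|\Lambda+Z\|^2\le\Phi-2g\nu+\|Z\|^2.\tag{5}$$
Write each $v$ as $(x,y)$ with $x\in\mathbb R^j$. Let $\sigma=|y|^2/|v|^2$, and let $\mu$ be the mean of $\sigma(1-\sigma)$ over $Q$.

**Case 1: $\mu\ge\xi^2$.** Apply the map $(x,y)\mapsto(x,(1+\tau)y)$ with $\tau=g/2$. The first $j$ diagonal entries of each $\pi(v)$ do not increase, and the others do not decrease. Moreover
$$\sigma'-\sigma\ge\frac{(1+\tau)^2-1}{(1+\tau)^2}\,\sigma(1-\sigma)\ge\tau\sigma(1-\sigma),\qquad\sin\angle(v,v')=\frac{\tau|x||y|}{|v||v'|}\le\tau\sqrt{\sigma(1-\sigma)}.$$
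So $Z=M'-M$ satisfies the conditions of (5) with $\nu\ge\tau\mu$. By (3) and convexity, $\|Z\|^2\le2\tau^2\mu$. Now (4) and (5) give
$$\Phi'\le\Phi-g^2\mu/2+2\zeta\le\Phi-g^2\xi^2/4.$$

**Case 2: $\mu<\xi^2$.** Let $Q_1$ consist of the vectors with $\sigma\le1/2$, and $Q_2$ of the rest. Put $v^\circ=(x,0)$ on $Q_1$ and $v^\circ=(0,y)$ on $Q_2$, and let $M^\circ$ be the mean of $\pi(v^\circ)$. The mean of $\min\{\sigma,1-\sigma\}$ is at most $2\xi^2$. By (3), $\|M^\circ-M\|\le2\xi$, and so $\|M^\circ-\Lambda\|\le3\xi$. Also, the mean of $1-\sigma$ is $\lambda_1+\dots+\lambda_j\ge j/k$. Therefore
$$\frac1m\sum_{Q_1}\pi(x)\succeq\frac I{2k},\qquad\frac{|Q_1|}m\ge\frac jk-2\xi^2.\tag{6}$$

For a $(k-j)\times j$ matrix $F$ and $v\in Q_1$, define the *residual* $r_F=(y-Fx)/|x|$, and put $\hat x=x/|x|$. The *fit* of a multiset $S$ drawn from $Q_1$ is
$$F_S=\Big(\sum_Syx^{\mathsf T}/|x|^2\Big)\Big(\sum_S\pi(x)\Big)^{-1},$$
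or zero if the inverse does not exist. When it exists, every $F$ satisfies
$$F_S-F=\Big(\sum_Sr_F\,\hat x^{\mathsf T}\Big)\Big(\sum_S\pi(x)\Big)^{-1}.\tag{7}$$

Let $N\le4m$ be the least square with $N\ge m$. Place $Q_1$ on distinct vertices of the graph of Lemma 10. For every vertex, compute the fit of the vectors at its neighbours. Let $F_0$ be the entrywise median of these $N$ fits, and let $b=\lfloor\delta m\rfloor$.

**Observation 1** *If all but at most $b$ members of $Q_1$ have $|r_F|\le\rho$, then $\|F_0-F\|\le8k^2\rho$. Consequently those members have $|r_{F_0}|\le9k^2\rho$.*

**Proof:** Apply Lemma 10 with $f=\pi(x)$ at the occupied vertices, $f=0$ elsewhere, and $\eta=1/(16k)$. By (6), the overall mean is $\succeq I/(8k)$. So at least $3N/4$ neighbourhoods have $\sum\pi(x)\succeq\Delta I/(16k)$. At most $b\Delta\le N/8$ neighbourhoods contain a vector with $|r_F|>\rho$. By (7), more than half of the fits are within $16k\rho$ of $F$. Each of the at most $k^2/4$ entries of $F_0-F$ is therefore at most $16k\rho$ in absolute value. $\square$

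Let $J$ consist of $Q_1$ without the $b$ vectors of largest $|r_{F_0}|$. By (6), $\sum_J\pi(x)\succeq mI/(4k)$, so $J$ is not empty. Let $q=\max_J|r_{F_0}|$.

*Suppose $q=0$.* Then $J$ lies in the subspace $y=F_0x$, on which the map $(x,y)\mapsto x$ is injective. Apply this map, and replace $Q$ by $J$ and $k$ by $j$. The fraction of vectors retained is at least
$$\frac jk-2\xi^2-\delta\ge\frac jk\Big(1-\frac1{2D}\Big).\tag{8}$$

*Suppose $q>0$.* Let $F=F_J$. By (7), $\|F-F_0\|\le4kq$, so $|r_F|\le5kq$ on $J$. From a vector that attains $q$, compute $\tilde q=\|y-F_0x\|_1/\|x\|_\infty$, which lies in $[q,kq]$. Put $\alpha=\delta/(5k\tilde q)$, and apply the invertible map
$$(x,y)\mapsto(x,\ \alpha(y-Fx)).$$

We first show that $Q_2$ hardly moves. Observation 1, applied to the zero matrix with $\rho=1$, gives $\|F_0\|\le8k^2$ and $q\le9k^2$. Hence $\|F\|\le44k^3\le1/\theta$ and $1/\alpha\le1/\theta$. The image of $v\in Q_2$ is parallel to $(x/\alpha,y-Fx)$, which is within $2|x|/\theta$ of $v^\circ$. By (3), $\|\pi(v')-\pi(v^\circ)\|\le(4/\theta)\sqrt{1-\sigma}$. The sum of these bounds over $Q_2$ is at most $6m\xi/\theta$. Setting
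$$Z=\frac1m\sum_{Q_1}\big(\pi(v')-\pi(v^\circ)\big),$$
we conclude that
$$\|M'-\Lambda-Z\|\le3\xi+6\xi/\theta\le7\xi/\theta.\tag{9}$$

For $v\in Q_1$, the image is parallel to $(\hat x,\alpha r_F)$. So $\sigma'=t^2/(1+t^2)$, where $t=\alpha|r_F|$. Let $\nu=\frac1m\sum_{Q_1}\sigma'$. On $J$ we have $t\le\delta$, so $\nu\le\delta^2+\delta\le2\delta$.

On the other hand, at least $b+1$ members of $Q_1$ have $|r_F|\ge q/(9k^2)$. Otherwise Observation 1 would give $|r_{F_0}|<q$ for all but at most $b$ members, contrary to the definition of $q$. These $b+1>\delta m$ vectors have $t\ge\theta$. Hence
$$\nu_0\le\nu\le2\delta.$$

The upper diagonal block of $Z$ is $-\frac1m\sum_{Q_1}\sigma'\pi(x)$. The lower diagonal block is positive semidefinite with trace $\nu$. So (5) applies, and each of these blocks has norm at most $\nu$. The lower left block is $\frac1m\sum_{Q_1}(1-\sigma')\alpha r_F\hat x^{\mathsf T}$. By (7) we have $\sum_Jr_F\hat x^{\mathsf T}=0$, so this block equals
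$$-\frac1m\sum_J\sigma'\alpha r_F\hat x^{\mathsf T}+\frac1m\sum_{Q_1\setminus J}(1-\sigma')\alpha r_F\hat x^{\mathsf T}.$$
The first term has norm at most $\nu$, because $t\le1$ on $J$. Since $(1-\sigma')t\le\sqrt{\sigma'}$ and $|Q_1\setminus J|\le\delta m$, the Cauchy–Schwarz inequality bounds the norm of the second by $\sqrt{\delta\nu}$. Thus
$$\|Z\|^2\le2\nu^2+2\big(\nu+\sqrt{\delta\nu}\big)^2\le6\nu^2+4\delta\nu\le16\delta\nu\le g\nu.$$
Combining this with (4), (5) and (9), we obtain
$$\Phi'\le\Phi-g\nu+14\xi/\theta\le\Phi-g\nu_0/2.$$

**Cost.** The dimension falls fewer than $D$ times. Every other iteration but the last lowers $\Phi$ by at least $1/\mathrm{poly}$. So there are $\mathrm{poly}$ iterations in all. The ratios $j/k$ in (8) telescope, and the final $Q$ contains at least a fraction $\frac1D\left(1-\frac1{2D}\right)^D\ge\frac1{2D}$ of the input.

An iteration consists of $\mathrm{poly}$ arithmetic operations per vector or vertex, together with $\mathrm{poly}$ sums and sorts of $O(m)$ numbers. Lengths are compared through their squares, so no square roots are computed. An iteration therefore takes $(d\log2m)^{O(1)}$ time on $m$ processors, which proves Lemma 6. $\square$
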